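\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\n}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Optimal Iteration Complexity of Frank-Wolfe Methods\\ for Bilevel Optimization, with or without Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
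\maketitle

\begin{abstract}
We determine the cost of reaching Frank-Wolfe (FW) gap $\tau$ in a constrained bilevel problem whose lower level is a fixed-point equation with condition number $\kappa$. For contractions, Palmieri, Rinaldi, Salzo and Venturini proved that $\cO(\kappa L\tau^{-2}\log\tau^{-1})$ iterations suffice, where $L$ is the smoothness constant of the hyperobjective. We lower this to $\cO(L\tau^{-2}(1+\kappa\log(1+\Lambda/L)))$ for vanilla, away-step and pairwise FW, where $\Lambda$ measures the coupling between the levels and does not depend on $\tau$. The bound needs neither a contraction nor a cap on swap steps. We also prove a lower bound for all randomized algorithms that matches it up to a universal constant. In particular, when all other constants equal one, the complexity is $\Theta(\kappa^4\tau^{-2})$.
\end{abstract}

\section{Introduction}
Hyperparameter tuning, meta-learning and data reweighting all optimize a criterion that depends on the solution of a second problem \citep{pedregosa2016,franceschi2018}. A general model for such tasks is
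\begin{equation}\label{eq:bilevel}
\begin{aligned}
\min_{x\in C}&\quad f(x):=E(w(x),x)\\
\text{s.t.}&\quad w(x)=\Phi(w(x),x),
\end{aligned}
\end{equation}
where $C\subset\R^d$ is compact and convex, and $E\colon\R^m\times\R^d\to\R$ and $\Phi\colon\R^m\times\R^d\to\R^m$ are of class $C^1$. The best-known special case is
\begin{equation}\label{eq:sc}
w(x)=\argmin_{w\in\R^m}\ell(w,x)
\end{equation}
with $\ell(\cdot,x)$ smooth and strongly convex, for which $\Phi$ is a gradient step. In general, $\partial_1\Phi$ is not symmetric.

When linear minimization over $C$ is cheaper than projection, it is natural to solve \eqref{eq:bilevel} by a Frank-Wolfe (FW) method and to measure stationarity by the gap
\[
g^{FW}(x)=\max_{x'\in C}\nabla f(x)^\top(x-x').
\]
Let $\Delta$ be the diameter of $C$, $L$ a Lipschitz constant of $\nabla f$, and $F$ a bound on the initial suboptimality. Set
\[
N_\tau=LF\Delta^2/\tau^2 .
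\]
\citet{palmieri2026} analyze vanilla, away-step and pairwise FW when $\Phi(\cdot,x)$ is a contraction with constant $q=1-1/\kappa$. They reach a gap of order $\tau$ with $\cO(\kappa N_\tau\log\tau^{-1})$ lower-level iterations as $\tau\to0$. Their pairwise method caps the number of swap steps at $R$, and its bound has an extra factor $R+1$.

We show that the optimal order is
\begin{equation}\label{eq:main}
N_\tau\Bigl(1+\kappa\log\Bigl(1+\frac{\Lambda}{L}\Bigr)\Bigr).
\end{equation}
The constant $\Lambda$, defined in \eqref{eq:constants}, measures how much curvature the lower level can contribute to $f$.

\paragraph{Contributions.} Our results are the following; see also Table~\ref{tab}.
\begin{itemize}
\item \textbf{FW variants with reused inexact gradients.} We recompute the gradient only after the iterate has moved a prescribed distance. All three variants then stop after $\cO(1+N_\tau)$ steps, with no cap on swaps (Theorem~\ref{th:outer}).
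\item \textbf{Iteration complexity for bilevel optimization.} All three variants attain \eqref{eq:main}, up to terms of lower order in $\tau^{-1}$ (Theorem~\ref{th:upper}). The factor $\log\tau^{-1}$ disappears, and the factor $\kappa$ also disappears when $\Lambda\le L/\kappa$. Contraction is replaced by a bound on the condition number of $I-\partial_1\Phi$. For \eqref{eq:sc}, the factor $\kappa$ improves to $\sqrt\kappa$.
\item \textbf{A matching lower bound.} Every randomized algorithm needs a number of oracle calls of order \eqref{eq:main}, even if $\Phi$ is a contraction, $C$ is a cube, and projections are free (Theorem~\ref{th:lower}). So the remaining logarithm is necessary, and contractions are strictly harder than strongly convex lower levels.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Lower level & Earlier projection-free bound & This paper\\
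\midrule
Contraction & $\cO(\kappa^4\tau^{-2}\log(\kappa/\tau))$ \citep{palmieri2026} & $\Theta(\kappa^4\tau^{-2})$\\
Invertible Jacobian & none that we know of & $\Theta(\kappa^4\tau^{-2})$\\
Strongly convex & $\cO(\kappa^4\tau^{-2})$ \citep{abolfazli2023} & $\cO(\kappa^{7/2}\tau^{-2})$\\
\bottomrule
\end{tabular}
\caption{Oracle complexity in the normalized setting of Corollary~\ref{cor}.}\label{tab}
\end{table}

\section{Related Work}
We review the closest upper and lower bounds, and indicate which of their ideas we use.

\paragraph{Gradient-based methods in bilevel optimization.}
\citet{grazzi2020} bound the errors of iterative differentiation (ITD) and approximate implicit differentiation (AID) for \eqref{eq:bilevel}, and also consider conjugate gradients on the normal equations. For \eqref{eq:sc}, warm starts are known to remove the logarithm of the accuracy \citep{ji2021,arbel2022}. \citet{dizon2024} track the solution and the adjoint of more general inner problems. Our estimator is a warm-started AID scheme too. Its analysis charges the inner work to the length of the outer path, which separates the roles of $L$ and $\Lambda$.

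\paragraph{Frank-Wolfe and projection-free methods.}
Nonconvex rates are due to \citet{lacoste2016} for vanilla FW and to \citet{bomze2020} for away steps. We count drop steps as in \citet{lacoste2015}. The idea of keeping a gradient over several steps to neutralize bad steps is due to \citet{rinaldi2023}. For \eqref{eq:sc}, \citet{abolfazli2023} give a single-loop vanilla FW method with complexity $\cO(\kappa^4\tau^{-2})$, so the order $\tau^{-2}$ alone is not new in that case. Their bound uses the worst-case smoothness of $f$, and does not cover the FW variants or nonsymmetric lower levels.

\paragraph{Lower bounds.}
Rotated chain functions are the standard source of nonconvex lower bounds \citep{carmon2020}. \citet{buzaglo2026} give lower bounds for the FW gap in stochastic single-level problems. For unconstrained bilevel problems of the form \eqref{eq:sc} and gradient norm $\epsilon$, \citet{chen2026} prove the bounds $\Omega(\kappa^{5/2}\epsilon^{-2})$ and $\widetilde\cO(\kappa^{7/2}\epsilon^{-2})$. \citet{zhang2026} close this gap up to logarithms, with a lower bound $\widetilde\Omega(\kappa^{7/2}\epsilon^{-2})$ for randomized algorithms.

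The last work is the closest to our lower bound. It already uses selectors to keep gradients bounded, a scalar lower variable to amplify curvature, and gates read at the far end of a slow linear system. Its algorithm also reuses gradients until the iterate has moved. Our construction has a nonsymmetric delay line whose length is tuned to $\Lambda/L$, and a chain that fits in a cube of prescribed diameter. This gives the exponent $4$ with no logarithmic loss. Shift operators are classical hard instances for fixed-point iterations \citep[see][]{park2022}, and we expose random rotations one product at a time, as in \citet{lu2021}.

\section{Frank-Wolfe algorithms with reused inexact gradients}\label{sec:fw}
We first treat the upper level alone. Proofs for the whole paper are in Appendix~\ref{app}. Norms are Euclidean or operator norms. From now on, $\cO(\cdot)$, $\lesssim$ and $\gtrsim$ hide universal constants only.

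\begin{assumption}\label{ass:f}
The set $C$ is compact and convex with diameter $\Delta>0$. The function $f$ is differentiable near $C$, its gradient is $L$-Lipschitz on $C$, and $f(x_0)-\min_Cf\le F$.
\end{assumption}

Suppose that for each requested $x\in C$ we can obtain an estimate with
\begin{equation}\label{eq:acc}
\n{\widetilde\nabla f(x)-\nabla f(x)}\le\epsilon:=\frac{\tau}{8\Delta}.
\end{equation}
Algorithm~\ref{alg:fw} contains the vanilla (FW), away-step (AS) and pairwise (PW) methods. For AS and PW, the set $C$ is a polytope, and $x_0$ and the solutions of the linear subproblems are vertices. The iterate $x_n$ is stored as a convex combination, with positive weights, of a set $S_n$ of vertices, starting from $S_0=\{x_0\}$.

The weights are updated in the usual way. A FW step multiplies them by $1-\eta_n$ and adds $\eta_n$ to the weight of $\hat a$. An away step multiplies them by $1+\eta_n$ and subtracts $\eta_n$ from the weight of $\check a_n$. A pairwise step moves weight $\eta_n$ from $\check a_n$ to $\hat a$. An away step is selected only if $b_n\ne0$, in which case $\alpha_n<1$.

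\begin{algorithm}[t]
\caption{Frank-Wolfe variants with reused inexact gradients}\label{alg:fw}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in C$, tolerance $\tau>0$
\FOR{$n=0,1,\dots$}
\IF{$n=0$ or $\n{x_n-\bar x}>\epsilon/L$}
\STATE \emph{Refresh:} set $\bar x:=x_n$ and $v:=\widetilde\nabla f(\bar x)$, and compute $\hat a\in\argmin_{a\in C}v^\top a$
\ENDIF
\STATE Set $h_n:=\hat a-x_n$. If $-v^\top h_n\le3\tau/4$, set $N:=n$ and \textbf{return} $x_N$
\STATE (AS, PW) Let $\check a_n\in\argmax_{a\in S_n}v^\top a$, let $\alpha_n$ be its weight, and set $b_n:=x_n-\check a_n$
\STATE Set $(d_n,\eta_n^{\max}):=\begin{cases}(h_n,\,1)&\text{for FW, and for AS if }v^\top h_n\le v^\top b_n\\ (b_n,\,\alpha_n/(1-\alpha_n))&\text{for AS otherwise}\\ (h_n+b_n,\,\alpha_n)&\text{for PW}\end{cases}$
\STATE Set $\eta_n:=\min\{\eta_n^{\max},-v^\top d_n/(L\n{d_n}^2)\}$ and $x_{n+1}:=x_n+\eta_nd_n$
\STATE (AS, PW) Update the weights and the set $S_{n+1}$
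\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:outer}
Let Assumption~\ref{ass:f} and \eqref{eq:acc} hold, and let $0<\tau\le L\Delta^2$. Then Algorithm~\ref{alg:fw} returns a point with $g^{FW}(x_N)\le\tau$, where
\[
N\le11N_\tau\ \ \text{(FW)},\qquad N\le22N_\tau\ \ \text{(AS)},\qquad N\le86N_\tau+1\ \ \text{(PW)}.
\]
Moreover, $\sum_{n<N}\n{x_{n+1}-x_n}\le F/\epsilon$, and there are at most $64N_\tau$ refreshes after the first.
\end{theorem}

\section{Convergence Result for the Bilevel Problem}\label{sec:upper}
We now construct an estimator satisfying \eqref{eq:acc} and bound its total cost. An \emph{oracle call} takes $(w,x)$, $u$ and $(\dot w,\dot x)$, and returns
\[
\Phi(w,x),\quad E(w,x),\quad\nabla E(w,x),\quad\partial\Phi(w,x)^\top u,\quad\partial\Phi(w,x)(\dot w,\dot x).
\]
An inner iteration of AID or of reverse-mode ITD costs $\cO(1)$ calls. Write $A(w,x)=I-\partial_1\Phi(w,x)$.

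\begin{assumption}\label{ass:b}
There are constants $\kappa\ge1$, $B_\Phi\ge1/\kappa$, $B_E>0$, $\lambda>0$ and $\nu\ge0$ such that, for all $w\in\R^m$ and all $x$ in a neighborhood of $C$:
\begin{enumerate}[label=(\roman*),nosep]
\item $A(w,x)$ is invertible, $\n{A(w,x)}\le2$ and $\n{A(w,x)^{-1}}\le\kappa$;
\item $\n{\partial_2\Phi(w,x)}\le B_\Phi$ and $\n{\nabla_1E(w,x)}\le B_E$;
\item for $i=1,2$, the map $\partial_i\Phi(\cdot,x)$ is $\nu$-Lipschitz and $\nabla_iE(\cdot,x)$ is $\lambda$-Lipschitz.
\end{enumerate}
\end{assumption}

By Hadamard's theorem, recalled in the appendix, $w(x)$ exists and is unique. We set
\begin{equation}\label{eq:constants}
\beta=\kappa B_\Phi\ge1,\qquad G=\beta B_E,\qquad\Gamma=\lambda+\kappa B_E\nu,\qquad\Lambda=\beta^2\Gamma .
\end{equation}
We consider three cases, each with its own inner solver and cost factor $\chi$:
\begin{itemize}[nosep]
\item[(C)] $\Phi(\cdot,x)$ is a contraction with constant $q=1-1/\kappa$, and $\chi=\kappa$;
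\item[(G)] nothing beyond Assumption~\ref{ass:b} is required, and $\chi=\kappa$;
\item[(S)] $A(w,x)$ is always symmetric positive definite, as for \eqref{eq:sc}, and $\chi=\sqrt\kappa$.
\end{itemize}

\begin{remark}
\citet{palmieri2026} work with a contraction and with Lipschitz $\Phi$, $E$, $\partial\Phi$ and $\nabla E$. These hypotheses imply Assumption~\ref{ass:b} and (C). Case (G) also admits indefinite systems, where $A$ has eigenvalues of both signs and no damping of $\Phi$ is a contraction. The bound $\n A\le2$ only fixes the scale of the equation $w-\Phi(w,x)=0$.
\end{remark}

Define the two residuals and the AID estimate by
\begin{gather*}
r(w,x)=w-\Phi(w,x),\qquad s(u,w,x)=A(w,x)^\top u-\nabla_1E(w,x),\\
v(u,w,x)=\nabla_2E(w,x)+\partial_2\Phi(w,x)^\top u.
\end{gather*}

\begin{lemma}\label{lem:err}
Let Assumption~\ref{ass:b} hold and let $\n u\le2\kappa B_E$. Then $s(u,\cdot,\cdot)$ is $2\Gamma$-Lipschitz in each of $w\in\R^m$ and $x\in C$, and for such $w$ and $x$,
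\[
\n{v(u,w,x)-\nabla f(x)}\le\beta\n{s(u,w,x)}+\frac{4\Lambda}{B_\Phi}\n{r(w,x)}.
\]
\end{lemma}

This suggests the tolerances $e_w=B_\Phi\epsilon/(8\Lambda)$ and $e_u=\epsilon/(2\beta)$. Algorithm~\ref{alg:aid} keeps $(w,u)$ between requests. It repairs a variable only when its residual exceeds the tolerance, and then reduces the residual to half the tolerance.

In case (C), the updates are the fixed-point iterations $w\gets w-r$ and $u\gets u-s$. In the other cases, let $\mathrm{Kry}(M,b)$ be the result of $\lceil3\chi\rceil$ iterations from zero on the system $Mz=b$. We use conjugate gradients on $M^\top Mz=M^\top b$ in case (G), and the minimal residual method in case (S). The updates are
\begin{equation}\label{eq:newton}
w\gets w-\frac{\mathrm{Kry}(A,r)}{\max\{1,4\nu\kappa^2\n r\}},\qquad u\gets u-\mathrm{Kry}(A^\top,s).
\end{equation}
The first is a standard damped inexact Newton step \citep{eisenstat1994,polyak2020}.

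\begin{algorithm}[t]
\caption{Estimator $\widetilde\nabla f(x)$}\label{alg:aid}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x\in C$. \textbf{Stored state:} $(w,u)$, initially $(0,0)$
\STATE If this is the first request or $\n{r(w,x)}>e_w$, update $w$ until $\n{r(w,x)}\le e_w/2$
\STATE If this is the first request or $\n{s(u,w,x)}>e_u$, update $u$ until $\n{s(u,w,x)}\le e_u/2$
\STATE \textbf{Return} $v(u,w,x)$
\end{algorithmic}
\end{algorithm}

Our main upper bound follows.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{ass:f} and~\ref{ass:b} hold, let $0<\tau\le\min\{L\Delta^2,G\Delta\}$, and set $r_0=\n{\Phi(0,x_0)}$. Then Algorithm~\ref{alg:aid} satisfies \eqref{eq:acc}, so Theorem~\ref{th:outer} applies. For each of FW, AS and PW, the total number of oracle calls is
\begin{equation}\label{eq:upper}
\cO\Bigl(N_\tau\Bigl(1+\chi\log\Bigl(1+\frac\Lambda L\Bigr)\Bigr)+\chi\log\Bigl(2+\frac{(G+\Lambda r_0/B_\Phi)\Delta}{\tau}\Bigr)+\mathcal D\Bigr),
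\end{equation}
where $\mathcal D=0$ in case (C), and $\mathcal D=\chi\nu\kappa^2(r_0+B_\Phi F\Delta/\tau)$ in cases (G) and (S).
\end{theorem}

The last two terms grow at most like $\log\tau^{-1}$ and $\tau^{-1}$, so the first term dominates for small $\tau$.

\section{A Matching Lower Bound}\label{sec:lower}
In this section an algorithm is any randomized procedure that accesses $(\Phi,E)$ through oracle calls at arbitrary points and outputs some $\hat x\in C$. It knows $C$ and all the constants, and other computation is free.

\begin{theorem}\label{th:lower}
There is a universal $c>0$ with the following property. Fix any constants as in Assumptions~\ref{ass:f} and~\ref{ass:b} with $\kappa\ge2$, set $L_*=\min\{L,\Lambda\}$, and suppose that
\begin{equation}\label{eq:range}
0<F\le\min\{L_*\Delta^2,G\Delta\},\qquad
0<\tau\le\frac{c\,\Delta\sqrt{L_*F}}{(1+L_*F/G^2)\sqrt{1+\Lambda/L}}.
\end{equation}
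Then there are dimensions $d,m$, a cube $C\subset\R^d$ of diameter $\Delta$, and a random pair $(\Phi,E)$ such that:
\begin{enumerate}[label=(\roman*)]
\item for every $x_0\in C$, every realization satisfies Assumptions~\ref{ass:f} and~\ref{ass:b}, condition (C), and $r_0\le B_\Phi\Delta$;
\item every algorithm that makes at most $c\,N_\tau(1+\kappa\log(1+\Lambda/L))$ oracle calls has $g^{FW}(\hat x)\ge2\tau$ with probability at least $9/10$.
\end{enumerate}
\end{theorem}

\begin{remark}
Some restriction on $F$ is unavoidable on a bounded set. For example, one full FW step with the exact gradient brings the suboptimality down to at most $L\Delta^2$. Also, the motion of $w(x)$ over $C$ can change $E$ by at most $G\Delta$. For larger $F$, the theorem applies with $F$ replaced by the minimum in \eqref{eq:range}.
\end{remark}

If no separate bound on the smoothness of $f$ is prescribed, the two theorems give the exact dependence on $\kappa$.

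\begin{corollary}\label{cor}
Consider the problems that satisfy Assumption~\ref{ass:b} with $B_\Phi=B_E=\lambda=\nu=1$, have $\Delta=F=1$ and $r_0\le1$, and whose derivatives $\partial\Phi$ and $\nabla E$ are $1$-Lipschitz in $(w,x)$. For $\kappa\ge2$ and $0<\tau\le c/2$, the number of oracle calls needed to reach $g^{FW}\le\tau$ with probability at least $1/2$ is $\Theta(\kappa^4\tau^{-2})$, both in case (C) and in case (G). In case (S) it is $\cO(\kappa^{7/2}\tau^{-2})$.
\end{corollary}

\section{Conclusions and future directions}
With reused gradients and warm-started inner solves, vanilla, away-step and pairwise FW attain the optimal oracle complexity \eqref{eq:main} for problem \eqref{eq:bilevel}. In the worst case, projections, randomization and contractivity save at most a constant factor in the leading term. Symmetry with positive definiteness does reduce it.

Our algorithms require the problem constants, and the dimension of our hard instances grows with $\kappa$ and $\tau^{-1}$. We have not proved a matching lower bound for the FW gap in case (S). That question and a parameter-free version of Theorem~\ref{th:upper} are natural next steps.

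\appendix
\section{Proofs of the Theoretical Results}\label{app}

\subsection{Upper bounds}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:outer}}]
At every stopping test we have $\n{x_n-\bar x}\le\epsilon/L$, and hence $\n{v-\nabla f(x_n)}\le2\epsilon=\tau/(4\Delta)$. If the algorithm stops, then $g^{FW}(x_n)\le3\tau/4+\tau/4=\tau$.

Otherwise $\tilde g_n:=-v^\top d_n\ge-v^\top h_n>3\tau/4$, where for PW we used $-v^\top b_n\ge0$. Since $\n{d_n}\le\Delta$, we get $-\nabla f(x_n)^\top d_n\ge\tilde g_n-\tau/4\ge\frac23\tilde g_n$. The descent lemma and $L\eta_n\n{d_n}^2\le\tilde g_n$ give
\[
f(x_n)-f(x_{n+1})\ge\eta_n\Bigl(\frac23-\frac12\Bigr)\tilde g_n\ge\frac{\eta_n\tau}8 .
\]
Thus $\sum_n\eta_n\le8F/\tau$, and the path has length at most $8F\Delta/\tau=F/\epsilon$. Consecutive refresh points are more than $\epsilon/L$ apart. So at most $LF/\epsilon^2=64N_\tau$ refreshes follow the first.

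Call a step \emph{good} if $\eta_n\ge3\tau/(4L\Delta^2)$. There are at most $\frac{32}3N_\tau$ good steps. Every other step has $\eta_n=\eta_n^{\max}<1$. It is therefore an away or pairwise step that removes $\check a_n$ from $S_n$. In particular, all steps of vanilla FW are good.

A step that is not good is a \emph{swap} if it is pairwise with $\hat a\notin S_n$, and a \emph{drop} otherwise. A good step increases $|S_n|$ by at most one, a swap preserves it, and a drop decreases it by one. Since $|S_0|=1\le|S_n|$, there are no more drops than good steps. This proves the bound for AS.

Finally, $\hat a\in S_{n+1}$ after every pairwise step, and $\hat a$ changes only at a refresh. So a swap can occur only in an iteration with a refresh. There are thus at most $64N_\tau+1$ swaps, which proves the bound for PW.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:err}}]
Hadamard's theorem states that a $C^1$ map from $\R^m$ to itself is a bijection if its Jacobian is everywhere invertible with uniformly bounded inverse \citep[Section~5.3]{ortega1970}. So $r(\cdot,x)$ is a bijection, and its inverse has Jacobian of norm at most $\kappa$. Hence
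\begin{equation}\label{eq:had}
\n{w-w'}\le\kappa\n{r(w,x)-r(w',x)}\qquad\text{for all }w,w'\in\R^m.
\end{equation}
By the implicit function theorem, $w(\cdot)$ is differentiable. Its Jacobian $\partial w(x)$ equals $A^{-1}\partial_2\Phi$ evaluated at $(w(x),x)$, and has norm at most $\beta$.

For $x,x'\in C$, the map
\[
\Phi(\cdot,x')-\Phi(\cdot,x)=\int_0^1\partial_2\Phi(\cdot,x+t(x'-x))(x'-x)\,dt
\]
is $\nu\n{x'-x}$-Lipschitz. Hence $\partial_1\Phi(w,\cdot)$ is $\nu$-Lipschitz on $C$. In the same way, $\nabla_1E(w,\cdot)$ is $\lambda$-Lipschitz on $C$. Since $\lambda+\nu\n u\le2\Gamma$, the claim on $s$ follows. Also, $v(u,\cdot,x)$ is $2\Gamma$-Lipschitz.

The chain rule gives, for every $u$,
\[
\nabla f(x)=v(u,w(x),x)-\partial w(x)^\top s(u,w(x),x).
\]
Therefore $\n{v(u,w,x)-\nabla f(x)}\le\beta\n{s(u,w,x)}+2\Gamma(1+\beta)\n{w-w(x)}$. We conclude by \eqref{eq:had}, since $2\Gamma(1+\beta)\kappa\le4\Gamma\beta\kappa=4\Lambda/B_\Phi$.
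\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:upper}}]
\emph{Accuracy.} After each request, $\n r\le e_w$ and $\n s\le e_u$. Since $\tau\le G\Delta$, we have $e_u\le B_E$, and so $\n u\le\kappa(B_E+\n s)\le2\kappa B_E$. Lemma~\ref{lem:err} then bounds the error by $\epsilon/2+\epsilon/2$.

\emph{Cost of one repair.} In case (C), an update costs $\cO(1)$ calls and multiplies the norm of the residual by at most $q$. So $\cO(\chi)$ calls halve it.

In cases (G) and (S), we use the Chebyshev bound \citep[Section~3.1]{greenbaum1997}: the $t$-th Krylov iterate satisfies
\[
\n{Mz_t-b}\le2\Bigl(\frac{k-1}{k+1}\Bigr)^t\n b,
\]
where $k$ is the condition number of $M$ in case (G) and its square root in case (S). In both cases $k\le2\chi$, so the right side is at most $2\exp(-t/\chi)\n b$. Thus $\mathrm{Kry}(M,b)$ costs $\cO(\chi)$ calls and has residual at most $\n b/4$. In particular, an update of $u$ divides $\n s$ by at least four.

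For an update of $w$, write $z=\mathrm{Kry}(A,r)$ and $\alpha=1/\max\{1,4\nu\kappa^2\n r\}$. Then $\n z\le\frac54\kappa\n r$, and
\[
\n{r(w-\alpha z,x)}\le\n{r-\alpha Az}+\frac\nu2\alpha^2\n z^2\le\Bigl(1-\frac{3\alpha}4+\alpha^2\nu\kappa^2\n r\Bigr)\n r\le\Bigl(1-\frac\alpha2\Bigr)\n r .
\]
So each update either halves $\n r$ or, if $\alpha<1$, decreases it by at least $1/(8\nu\kappa^2)$.

In summary, reducing a residual from $\rho$ to $e/2$, where $e\in\{e_w,e_u\}$, costs
\begin{equation}\label{eq:repair}
\cO\bigl(\chi\log(2+\rho/e)\bigr)
\end{equation}
calls. For $w$ in cases (G) and (S), there is an additional damping cost $\cO(\chi\nu\kappa^2\rho)$.

\emph{Total size of the repaired residuals.} Let $\bar x_0,\bar x_1,\dots$ be the refresh points, and let $(w_k,u_k)$ be the state after request $k$. By Theorem~\ref{th:outer}, $\sum_k\n{\bar x_k-\bar x_{k-1}}\le P:=F/\epsilon$.

Fix one of the two residuals, with tolerance $e$. For $k\ge1$, let $\rho_k$ be its norm when it is tested in request $k$, and call $k$ \emph{active} if $\rho_k>e$. Suppose that the norm grows by at most $\xi_k\ge0$ between the end of request $k-1$ and this test. Let $k$ be active, and let $k'$ be the previous active index, or $0$ if there is none. Then $\rho_k\le e/2+\sum_{k'<j\le k}\xi_j$. Since $e/2<\rho_k/2$, summing gives
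\begin{equation}\label{eq:amort}
\sum_{k\text{ active}}\rho_k\le2\sum_k\xi_k .
\end{equation}

For $r$, take $\xi_k=B_\Phi\n{\bar x_k-\bar x_{k-1}}$. The left side of \eqref{eq:amort} is then at most $2B_\Phi P=16e_w\Lambda P/\epsilon$. Moreover, $w_k=w_{k-1}$ at inactive indices, and \eqref{eq:had} gives $\n{w_k-w_{k-1}}\le\frac32\kappa\rho_k$ at active ones. Hence $\sum_k\n{w_k-w_{k-1}}\le3\beta P$.

For $s$, Lemma~\ref{lem:err} allows $\xi_k=2\Gamma(\n{w_k-w_{k-1}}+\n{\bar x_k-\bar x_{k-1}})$. The left side of \eqref{eq:amort} is then at most $16\Gamma\beta P=32e_u\Lambda P/\epsilon$.

Set $\bar N=64N_\tau=LP/\epsilon$. For both residuals, we have shown that
\[
\sum_{k\text{ active}}\frac{\rho_k}e\le Y:=\frac{32\bar N\Lambda}L .
\]

\emph{Summation.} At an active index, $\log(2+\rho_k/e)\le2\log(1+\rho_k/e)$. There are at most $\bar N$ active indices. By concavity of the logarithm and monotonicity of $t\mapsto t\log(1+Y/t)$,
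\[
\sum_{k\text{ active}}\log\Bigl(1+\frac{\rho_k}e\Bigr)\le\bar N\log\Bigl(1+\frac{32\Lambda}L\Bigr)\le32\bar N\log\Bigl(1+\frac\Lambda L\Bigr).
\]
Together with $\cO(1)$ calls per request for the tests and the output, this gives the first term of \eqref{eq:upper}. The first request starts from residuals at most $r_0$ and $B_E$, so \eqref{eq:repair} gives the second term. In cases (G) and (S), the damping costs add up to $\cO(\chi\nu\kappa^2(r_0+2B_\Phi P))=\cO(\mathcal D)$.
\end{proof}

\subsection{Lower bound}
The hard instance evaluates a chain function on two copies of $x$, both produced by the lower level. Each new direction of the chain is revealed in the first copy. It unlocks the next direction only after it has been located in the second copy, and this requires passing it through $n$ unknown rotations. We first build the chain, then prove that the rotations delay every algorithm, and finally realize the construction by a contraction.

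\paragraph{The chain.}
Fix an odd nondecreasing function $\theta\in C^\infty(\R)$ with $\theta=0$ on $[-\frac12,\frac12]$ and $\theta=1$ on $[1,\infty)$. Set $\psi=\theta^2$ and $\phi(t)=\int_0^t(1-\psi(y/2))\,dy$. Then $|\phi|\le2$ and $0\le\phi'\le1$, with $\phi'=1$ on $[-1,1]$ and $\phi'=0$ outside $(-2,2)$. Also
\begin{equation}\label{eq:psi}
|\psi'|\le2\theta',\qquad(\psi')^2\le2\n{\psi''}_\infty(1-\psi).
\end{equation}
The second inequality follows from Taylor's formula for the nonnegative function $1-\psi$.

Let $K\ge J\ge2$ be integers and let $T=KJ$. For $a,b\in\R^T$, with $b_0=1$ and $t_k=a_{kJ}/J$, define
\begin{gather*}
p_k(a,b)=\sum_{j=(k-1)J+1}^{kJ}\bigl[\psi(b_{j-1})\phi(a_j)+4\theta(b_{j-1})\bigr],\qquad
\omega_k(t)=(1-\psi(t_k))\prod_{l<k}\psi(t_l),\\
\zeta(y)=24J\,\theta(y/J)+\int_0^y\psi(y')\phi'(y'/J)\,dy',\qquad
H(a,b)=\sum_{k=1}^K\bigl[\omega_k(t)p_k(a,b)+\zeta(a_{kJ})\bigr],
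\end{gather*}
and $h(\xi)=H(\xi,\xi)$. We call the indices $j$ in the sum defining $p_k$ \emph{block} $k$. The weights $\omega_k$ make the gradient of $H$ of order $\sqrt K$ instead of $\sqrt T$. This will let us place $H$ inside a contraction.

\begin{lemma}\label{lem:chain}
The following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $|H|\le32T$, $\n{\nabla_aH}\lesssim\sqrt K$, $\n{\nabla_bH}\lesssim\sqrt J$ and $\n{\nabla^2H}\lesssim1$.
\item For all $\xi$, $|\xi^\top\nabla h(\xi)|\le3J\sqrt K\n{\nabla h(\xi)}$. If $|\xi_T|<1$, then $\n{\nabla h(\xi)}\ge1$.
\item Let $1\le i\le T$. If $|a_j|<\frac12$ for all $j>i$ and $|b_j|<\frac12$ for all $j\ge i$, then replacing these coordinates by zero does not change $H(a,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\omega_k\ge0$, $\sum_k\omega_k\le1$, $|p_k|\le6J$ and $|\zeta|\le26J$, so $|H|\le32T$. Also $|\zeta'|,|\zeta''|\lesssim1$. The summands of $p_k$ depend on disjoint sets of variables, so $\n{\nabla p_k}\lesssim\sqrt J$ and $\n{\nabla^2p_k}\lesssim1$.

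For constants $c_k\in[-1,1]$, let $\Omega(t)=\sum_kc_k\omega_k(t)$. We claim that
\begin{equation}\label{eq:omega}
|\partial_l\Omega(t)|\le2|\psi'(t_l)|,\qquad\n{\nabla\Omega}\lesssim1,\qquad\n{\nabla^2\Omega}\lesssim1 .
\end{equation}
As a polynomial in $z_l=\psi(t_l)\in[0,1]$, the function $\Omega$ satisfies
\[
\frac{\partial\Omega}{\partial z_l}=R_l\prod_{j<l}z_j,\qquad R_l=-c_l+\sum_{k>l}c_k(1-z_k)\prod_{l<j<k}z_j .
\]
Here $|R_l|\le2$, and $R_l$ does not depend on $z_1,\dots,z_l$. This proves the first claim, and shows that the diagonal entries of $\nabla^2\Omega$ are at most $2\n{\psi''}_\infty$ in absolute value. By \eqref{eq:psi},
\[
\n{\nabla\Omega}^2\lesssim\sum_l(1-z_l)\prod_{j<l}z_j,\qquad
\sum_{i<l}(\partial_i\partial_l\Omega)^2\lesssim\sum_{i<l}(1-z_i)(1-z_l)\prod_{j<l,\,j\ne i}z_j .
\]
For independent trials with success probabilities $z_l$, the two right sides are the probabilities of at least one failure and of at least two failures. Both are at most $1$, which proves \eqref{eq:omega}.

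Now differentiate with respect to $(a,b)$, recalling that $t_k=a_{kJ}/J$. The gradient of $\sum_k\omega_kp_k$ is $\sum_k\omega_k\nabla p_k+\sum_kp_k\nabla\omega_k$. The first sum has norm $\cO(\sqrt J)$. The second has only $a$-components, and has norm $\cO(1)$ by \eqref{eq:omega}, with $c_k$ equal to the value of $p_k/(6J)$ at the given point. Similarly, the second derivative along a unit direction is
\[
\sum_k\omega_kp_k''+2\sum_k\omega_k'p_k'+\sum_k\omega_k''p_k=\cO(1)+\cO(\sqrt J/J)+\cO(J/J^2).
\]
The terms $\zeta(a_{kJ})$ add $\cO(\sqrt K)$ to $\n{\nabla_aH}$ and $\cO(1)$ to $\n{\nabla^2H}$. Since $J\le K$, (a) follows.

(b) The derivative $\partial_jh(\xi)$ vanishes if $|\xi_j|\ge2J$. When $J$ does not divide $j$, it already vanishes if $|\xi_j|\ge2$. So the restriction of $\xi$ to the support of $\nabla h(\xi)$ has norm at most $\sqrt{4T+4KJ^2}\le3J\sqrt K$. This gives the first claim.

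By \eqref{eq:psi} and $|\phi|\le2$, all partial derivatives of $H$ in $b$ are nonnegative. By \eqref{eq:omega}, the weights contribute at most $6J\cdot2|\psi'(t_k)|/J\le24\theta'(t_k)$ in absolute value to $\partial H/\partial a_{kJ}$. The first term of $\zeta$ contributes exactly $24\theta'(t_k)$. Hence, for $j$ in block $k$ and with $\xi_0=1$,
\begin{equation}\label{eq:mono}
\partial_jh(\xi)\ge\omega_k(t)\,\psi(\xi_{j-1})\phi'(\xi_j)+\mathbf 1_{\{j=kJ\}}\,\psi(\xi_j)\phi'(\xi_j/J).
\end{equation}
Both terms on the right are nonnegative.

Let $|\xi_T|<1$, and let $k$ be the first index with $|\xi_{kJ}|<J$. If $|\xi_{kJ}|\ge1$, the second term of \eqref{eq:mono} equals $1$ for $j=kJ$. Otherwise $|t_k|<\frac12$, while $|t_l|\ge1$ for $l<k$, so $\omega_k(t)=1$. Take the first $j$ in block $k$ with $|\xi_j|<1$. Then $|\xi_{j-1}|\ge1$, and the first term of \eqref{eq:mono} equals $1$.

(c) For $j\ge i$, the coordinate $b_j$ enters only through $\psi(b_j)$ and $\theta(b_j)$. For $j>i$, the coordinate $a_j$ enters only through $\psi(b_{j-1})\phi(a_j)$, $\psi(a_j/J)$ and $\zeta(a_j)$. All these quantities vanish both before and after the replacement.
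\end{proof}

\paragraph{Hiding the chain.}
Let $n\ge0$ and $D\ge T$. Draw independently a uniformly distributed matrix $U\in\R^{D\times T}$ with orthonormal columns and Haar orthogonal matrices $Q_1,\dots,Q_n\in\R^{D\times D}$. Set $Q=Q_n\cdots Q_1$, with $Q=I$ if $n=0$, and $V=QU$. Denote the columns of $U$ and $V$ by $U_i$ and $V_i$. For $\varrho\ge\sqrt K$, define
\[
\pi(y)=\Bigl(1-\psi\Bigl(\frac{\n y}{2\varrho}\Bigr)\Bigr)y,\qquad
\widehat H(y,y')=H\bigl(U^\top\pi(y),V^\top\pi(y')\bigr)-H(0,0).
\]
The map $\pi$ is the identity on the ball of radius $\varrho$, and it satisfies $\n\pi\le2\varrho$, $\n{\pi'}\lesssim1$ and $\n{\pi''}\lesssim1/\varrho$. The chain rule and Lemma~\ref{lem:chain}(a) give
\begin{equation}\label{eq:hat}
\n{\nabla_y\widehat H}\lesssim\sqrt K,\qquad\n{\nabla_{y'}\widehat H}\lesssim\sqrt J,\qquad\n{\nabla^2\widehat H}\lesssim1+\sqrt K/\varrho\lesssim1 .
\end{equation}
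In one \emph{round}, a procedure chooses a pair $(y,y')$ and, for every $j$, up to three vectors to be multiplied by $Q_j$ or $Q_j^\top$. It then receives these products, together with the value and gradient of $\widehat H$ at $(y,y')$.

\begin{lemma}\label{lem:hide}
Let $D$ be large enough in terms of $n$, $T$ and $\varrho$. If a randomized procedure outputs $\hat y$ after at most $(n+1)(T-1)$ rounds, then $|U_T^\top\pi(\hat y)|<\frac12$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
By conditioning on its random seed, we may assume that the procedure is deterministic. Pad it to $(n+1)T$ rounds, labeled in lexicographic order by $(i,s)$ with $1\le i\le T$ and $0\le s\le n$, so that $y=\hat y$ in round $(T,0)$. Set $U_{i,0}=U_i$ and $U_{i,s}=Q_sU_{i,s-1}$, so that $U_{i,n}=V_i$.

\emph{A modified game.} In round $(i,s)$, replace $\widehat H$ by the function $\widehat H_i$ obtained by setting to zero the columns $U_j$, $j>i$, and $V_j$, $j\ge i$. After the queries of this round have been chosen, expose the randomness in the following order:
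\begin{enumerate}[nosep]
\item the requested products with $Q_j$ or $Q_j^\top$ for $j>s$;
\item the vector $U_{i,s}$;
\item the requested products with $Q_j$ or $Q_j^\top$ for $j\le s$.
\end{enumerate}
At this point $\widehat H_i$ is determined by the exposed vectors.

Each exposure reveals either a column of $U$, or the product of a single $Q_j$ or $Q_j^\top$ with a vector determined by the past. By induction, conditionally on the past, the matrices $U,Q_1,\dots,Q_n$ are independent, and each is uniform among the matrices consistent with its exposed values. More explicitly, let $W_j$ be the span of the inputs of the exposed products with $Q_j$ (including those in item~2) and the outputs of the exposed products with $Q_j^\top$. Then $Q_j$ is known on $W_j$, and it is a uniformly random isometry from $W_j^\perp$ onto $(Q_jW_j)^\perp$.

\emph{New vectors are almost orthogonal to the past.} Let $X_{i,s}$ be the span of all vectors queried or exposed before $U_{i,s}$ is exposed. It contains the queries of round $(i,s)$, and its dimension is at most $M=(n+1)T(6n+3)$. Take $D>M$, write $P_X$ for the orthogonal projection onto $X$, and set $m_{i,s}=\mathbb E\n{P_{X_{i,s}}U_{i,s}}^2$.

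Given the past, $U_{i,0}$ is uniform on the unit sphere of a subspace of dimension at least $D-M$. Hence $m_{i,0}\le M/(D-M)$. For $s\ge1$, with $W_s$ taken just before $U_{i,s}$ is exposed, write
\[
U_{i,s}=Q_sP_{W_s}U_{i,s-1}+\xi .
\]
The first term is determined by the past. Given the past, $\xi$ is uniform on a centered sphere of radius at most $1$ in $(Q_sW_s)^\perp$, a space of dimension at least $D-M$. By our ordering, no product with $Q_s$ or $Q_s^\top$ is exposed between $U_{i,s-1}$ and $U_{i,s}$. Therefore $W_s\subset X_{i,s-1}$. Since $\xi$ has conditional mean zero,
\[
m_{i,s}\le\mathbb E\n{P_{W_s}U_{i,s-1}}^2+\frac M{D-M}\le m_{i,s-1}+\frac M{D-M}.
\]
So $m_{i,s}\le(n+1)M/(D-M)$ for all $(i,s)$. By Markov's inequality, the event
\[
\n{P_{X_{i,0}}U_i}<\frac1{4\varrho}\quad\text{and}\quad\n{P_{X_{i,n}}V_i}<\frac1{4\varrho}\qquad\text{for all }i
\]
fails with probability at most $32\varrho^2T(n+1)M/(D-M)$. This is at most $1/10$ for large $D$.

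\emph{Return to the true game.} Suppose that the event holds. The vectors $y,y'$ of round $(i,s)$ lie in $X_{j,0}$ for $j>i$ and in $X_{j,n}$ for $j\ge i$. The vectors $\pi(y),\pi(y')$ are multiples of them, of norm at most $2\varrho$. Hence $|U_j^\top\pi(y)|<\frac12$ for $j>i$, and $|V_j^\top\pi(y')|<\frac12$ for $j\ge i$. These conditions are open, so Lemma~\ref{lem:chain}(c) gives $\widehat H=\widehat H_i$ near $(y,y')$. By induction on the rounds, the true and modified games have the same queries and answers. Finally $\hat y\in X_{T,0}$, so $|U_T^\top\pi(\hat y)|<\frac12$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lower}}]
We give one instance for each term of the bound. We first fix a small universal constant $c_0\in(0,1)$, and then take $c\in(0,1)$ small in terms of $c_0$.

\emph{The cube.} Let $d=2^D$, and let $Z\in\R^{D\times d}$ have the columns $\varepsilon/\sqrt d$, $\varepsilon\in\{-1,1\}^D$. Then $ZZ^\top=I$. Take $C=[-\frac{\Delta}{2\sqrt d},\frac{\Delta}{2\sqrt d}]^d$. For a uniform sign vector $\varepsilon$ and any $g\in\R^D$, we have $\mathbb E(\varepsilon^\top g)^2=\n g^2$ and $\mathbb E(\varepsilon^\top g)^4\le3\n g^4$. H\"older's inequality gives $\mathbb E|\varepsilon^\top g|\ge\n g/\sqrt3$, and so
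\begin{equation}\label{eq:width}
\max_{x\in C}g^\top Zx=\frac\Delta2\,\mathbb E|\varepsilon^\top g|\ge\frac\Delta4\n g .
\end{equation}

\emph{Parameters.} The two instances use
\begin{align*}
\text{I:}\quad&L_0=c_0L_*,&&J=2+\lfloor L_0F/G^2\rfloor,&&n=\lceil\tfrac\kappa8\log(2+\Lambda/L)\rceil;\\
\text{II:}\quad&L_0=c_0L,&&J=2,&&n=0.
\end{align*}
In both, set
\[
\sigma=\frac{16\tau}\Delta,\qquad\delta=\frac\sigma{L_0},\qquad\varrho=\frac\Delta\delta,\qquad K=\Bigl\lfloor\frac{c_0^2L_0F}{J\sigma^2}\Bigr\rfloor,
\]
and take $D$ from Lemma~\ref{lem:hide}. Since $L_0\ge c_0L_*$ and $J\le2(1+L_*F/G^2)$, the bound on $\tau$ in \eqref{eq:range} gives
\[
\frac{c_0^2L_0F}{J\sigma^2}\ge\frac{c_0^3}{1024c^2}\Bigl(1+\frac\Lambda L\Bigr)J.
\]
For small $c$, it follows that
\begin{equation}\label{eq:K}
K\ge576(2+\Lambda/L)J,\qquad T-1\ge\frac{c_0^2L_0F}{4\sigma^2}.
\end{equation}
Next, $T\sigma\delta\le c_0^2F$. By the bound on $F$ in \eqref{eq:range},
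\[
(J\sqrt K\delta)^2\le\frac{c_0^2JF}{L_0}\le c_0^2\Bigl(\frac{2F}{L_0}+\frac{F^2}{G^2}\Bigr)\le3c_0\Delta^2 .
\]
For small $c_0$, we therefore have
\begin{equation}\label{eq:fit}
64T\sigma\delta\le F,\qquad24J\sqrt K\delta\le\Delta .
\end{equation}
In particular, $K\ge J$ and $\varrho\ge\sqrt K$, as required above.

\emph{The hyperobjective.} Both instances will have
\begin{equation}\label{eq:f}
f(x)=-\sigma\delta\,\widehat H(Zx/\delta,\,QZx/\delta).
\end{equation}
For $\n x<\Delta$, and so near $C$, this equals $-\sigma\delta(h(\xi)-h(0))$ with $\xi=U^\top Zx/\delta$. By Lemma~\ref{lem:chain}(a) and \eqref{eq:fit}, we have $\max_Cf-\min_Cf\le F$. Also $\n{\nabla^2f}\lesssim L_0\le c_0L$ on $C$, so Assumption~\ref{ass:f} holds for small $c_0$.

For $x\in C$ we have $\nabla f(x)=-\sigma Z^\top U\nabla h(\xi)$. If $|\xi_T|<1$, then \eqref{eq:width}, Lemma~\ref{lem:chain}(b) and \eqref{eq:fit} give
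\[
g^{FW}(x)\ge\frac{\sigma\Delta}4\n{\nabla h(\xi)}-\sigma\delta\,\xi^\top\nabla h(\xi)\ge\frac{\sigma\Delta}8\n{\nabla h(\xi)}\ge2\tau .
\]
Suppose that each oracle call can be answered with one round. Lemma~\ref{lem:hide} with $\hat y=Z\hat x/\delta$ then shows that an algorithm making at most $(n+1)(T-1)$ calls has $g^{FW}(\hat x)\ge2\tau$ with probability at least $9/10$.

\emph{Instance I.} Let $q=1-1/\kappa\ge\frac12$, and set
\[
\varsigma=\sqrt{1-q^2},\qquad\beta_0=\frac{B_\Phi}{1-q^3}\ge\frac\beta3,\qquad\gamma=q^{2n+2}\,\frac{1-q^2}{1-q^3}\le1 .
\]
We have $q\ge\exp(-2/\kappa)$ and $(1-q^2)/(1-q^3)\ge\frac23$. By the choice of $n$,
\begin{equation}\label{eq:gamma}
\gamma^2\ge\frac49\,q^8\exp\Bigl(-\frac{8(n-1)}\kappa\Bigr)\ge\frac1{576(2+\Lambda/L)} .
\end{equation}
Define
\[
\cH(y,y')=\sigma\delta\,\widehat H\Bigl(\frac y{\beta_0\delta},\frac{y'}{\gamma\beta_0\delta}\Bigr).
\]
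By \eqref{eq:K} and \eqref{eq:gamma}, $\sqrt J/\gamma\le\sqrt K$. Since $J\ge L_0F/G^2$, we also have $\sigma\sqrt K\le c_0G$. Thus \eqref{eq:hat} gives
\[
\n{\nabla\cH}\lesssim\frac{\sigma\sqrt K}\beta\le c_0B_E,\qquad
\n{\nabla^2\cH}\lesssim\frac{L_0}{\gamma^2\beta^2}\lesssim\frac{c_0L_*(2+\Lambda/L)}{\beta^2}\le3c_0\Gamma ,
\]
where the hidden constants do not depend on $c_0$. For small $c_0$, we obtain
\begin{equation}\label{eq:cH}
\n{\nabla\cH}\le B_E/8,\qquad\n{\nabla^2\cH}\le\Gamma/4 .
\end{equation}

The lower variable is $w=(y_0,\dots,y_{n+1},z)\in(\R^D)^{n+2}\times\R$. Define $\Phi=(\Phi_0,\dots,\Phi_{n+2})$ and $E$ by
\begin{align*}
\Phi_0&=q^3y_0+B_\Phi Zx,&
\Phi_1&=q^2\varsigma Q_1y_0,\\
\Phi_j&=q^2Q_jy_{j-1}\quad(2\le j\le n),&
\Phi_{n+1}&=q^2(\varsigma y_n+qy_{n+1}),\\
\Phi_{n+2}&=q^2z+\frac{2(1+q)\nu}\Gamma\,\cH(y_0,y_{n+1}),&
E&=-\frac\lambda\Gamma\,\cH(y_0,y_{n+1})-\frac{B_E}2z .
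\end{align*}
We check the assumptions. We have $\n{qy_0}^2+\n{\varsigma y_0}^2=\n{y_0}^2$ and $\n{\varsigma y_n+qy_{n+1}}^2\le\n{y_n}^2+\n{y_{n+1}}^2$. So the part of $\Phi$ that is linear in $w$ has norm at most $q^2$. By \eqref{eq:cH}, the term containing $\cH$ has Lipschitz constant at most
\[
\frac{\nu B_E}{2\Gamma}\le\frac1{2\kappa}\le q-q^2 .
\]
Hence $\Phi(\cdot,x)$ is a $q$-contraction, which gives (C) and Assumption~\ref{ass:b}(i). Also $\n{\partial_2\Phi}=B_\Phi$ and $\n{\nabla_1E}\le B_E$. By \eqref{eq:cH}, $\partial\Phi$ is $\nu$-Lipschitz and $\nabla E$ is $\lambda$-Lipschitz, even jointly in $(w,x)$. Finally $\cH(0,0)=0$, so $r_0=B_\Phi\n{Zx_0}\le B_\Phi\Delta$.

The fixed point is
\[
y_0=\beta_0Zx,\qquad y_j=q^{2j}\varsigma Q_j\cdots Q_1y_0\ \ (1\le j\le n),\qquad y_{n+1}=\gamma Qy_0,\qquad z=\frac{2\kappa\nu}\Gamma\,\cH(y_0,y_{n+1}).
\]
Since $\lambda+\kappa\nu B_E=\Gamma$, we get $f(x)=-\cH(y_0,y_{n+1})$, which is \eqref{eq:f}.

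An oracle call requires only the products $Q_jy_{j-1}$, $Q_j\dot y_{j-1}$ and $Q_j^\top u_j$ for $1\le j\le n$, and the value and gradient of $\widehat H$ at one pair. Here $\dot y_j$ and $u_j$ are the blocks of $\dot w$ and $u$. So one round answers it. By \eqref{eq:K}, the number of calls that is not enough is
\[
(n+1)(T-1)\gtrsim\kappa N_\tau\min\Bigl\{1,\frac\Lambda L\Bigr\}\log\Bigl(2+\frac\Lambda L\Bigr)\ge(\log2)\,\kappa N_\tau\log\Bigl(1+\frac\Lambda L\Bigr).
\]

\emph{Instance II.} Take $m=1$ and $\Phi=0$, and let $E(w,x)$ be the right side of \eqref{eq:f} with $Q=I$. Neither function depends on $w$, so Assumption~\ref{ass:b} and (C) hold, and $r_0=0$. One round answers an oracle call, and \eqref{eq:K} gives $T-1\gtrsim N_\tau$.

The larger of the two bounds is at least half their sum. We choose the corresponding instance and decrease $c$ if necessary.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
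Here $\beta=G=\kappa$, $\Gamma=1+\kappa$ and $\Lambda=\kappa^2(1+\kappa)$. We first show that every problem in the class satisfies Assumption~\ref{ass:f} with $L=7\Lambda$.

Let $x,x'\in C$, let $w=w(x')$, and let $u$ solve $s(u,w,x')=0$. Then $\n u\le\kappa B_E$ and $v(u,w,x')=\nabla f(x')$. Moreover, $\n{r(w,x)}\le B_\Phi\n{x-x'}$ and $\n{s(u,w,x)}\le2\Gamma\n{x-x'}$. Lemma~\ref{lem:err} gives $\n{v(u,w,x)-\nabla f(x)}\le6\Lambda\n{x-x'}$. Joint Lipschitz continuity of the derivatives gives $\n{v(u,w,x)-v(u,w,x')}\le\Gamma\n{x-x'}$. Adding these bounds proves the claim.

With $L=7\Lambda$ and $\tau\le1$, each term of \eqref{eq:upper} is $\cO(\chi\kappa^3\tau^{-2})$, which gives all three upper bounds. Condition \eqref{eq:range} holds for all $\kappa\ge2$ and $\tau\le c/2$. Instance~I has jointly $1$-Lipschitz derivatives, so it belongs to the class, and it requires $\Omega(\kappa^4\tau^{-2})$ calls. Since (C) is a special case of (G), the lower bound holds in both cases.
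\end{proof}

\end{document}
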